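# Orbital Markov Chains without Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of Niepert's two theorems on orbital Markov chains. First, the inheritance of reversibility follows from averaging the detailed balance equation over a pair of orbits. Second, rapid mixing of the orbital insert/delete chain follows from one identity for the increments of a function that is constant on orbits. This identity replaces both the coupling of the original proof and the path coupling theorem on which that proof depends. The boundary case of the mixing condition follows by changing the parameter of the model by a factor of $1+1/n$.

## 1 Introduction

Many inference algorithms save work by treating symmetric states of a model as one. Niepert [17] brought this principle to Markov chain Monte Carlo for graphical models. His *orbital Markov chains* follow each step of a given chain with a jump to a random state in the same orbit. Chains of this kind have since been studied on general state spaces [9] and for spin systems at low temperature [1, 8].

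Two theorems support the construction. The first says that the orbital chain inherits aperiodicity, irreducibility and reversibility [17, Theorem 4.2]. The second says that symmetry improves a classical condition for rapid mixing of the insert/delete chain on independent sets [17, Theorem 4.6]. The only proof of the second theorem known to us is the original one. It couples the vertex updates and the random group elements of two chains in five cases, and then invokes both parts of the path coupling theorem [4, 12]. At the boundary of the mixing condition, that theorem has a further hypothesis whose verification is left to the reader.

Our main contribution is a proof of the mixing theorem that needs none of these steps. We show that the *original* chain shrinks the largest increment of every function that is constant on orbits. Symmetry helps because two increments are equal whenever they lead from the same state into the same orbit. Iterating this estimate proves the theorem away from the boundary, and comparing two Rayleigh quotients extends it to the boundary. We also prove the inheritance theorem in a few lines. The only outside result we use is the spectral theorem for symmetric matrices.

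## 2 Background and Related Work

We fix notation for groups and chains, and then describe where the ingredients of the proofs come from.

### 2.1 Group Theory

Let $\mathfrak G$ be a group of permutations of a finite set $\Omega$. The image of $x$ under $\mathfrak g$ is written $x^{\mathfrak g}$, and the orbit of $x$ is written $x^{\mathfrak G}$. A function on $\Omega$ is *invariant* if it is constant on each orbit. When a distribution $\pi$ is invariant, $\mathfrak G$ is called an *automorphism group for* $(\Omega,\pi)$.

### 2.2 Finite Markov Chains

A transition matrix $P$ acts on functions by $Pf(x)=\sum_yP(x,y)f(y)$. The chain is *irreducible* if every state can be reached from every other, and *aperiodic* if the possible return times to each state have greatest common divisor $1$. It is *reversible* with respect to $\pi$ if $\pi(x)P(x,y)$ is symmetric in $x$ and $y$. In that case summing over $x$ shows that $\pi$ is stationary, and expanding the squares gives

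$$\langle f,f-Pf\rangle_\pi=\sum_{\{x,y\}}\pi(x)P(x,y)\,(f(x)-f(y))^2, \tag{1}$$

where $\langle f,h\rangle_\pi=\sum_x\pi(x)f(x)h(x)$ and the sum in (1) runs over unordered pairs.

For $0<\varepsilon<1$, the *mixing time* $\tau(\varepsilon)$ is the least $T$ such that $|P^t(x,A)-\pi(A)|\le\varepsilon$ for all $x\in\Omega$, $A\subseteq\Omega$ and $t\ge T$. A chain on configurations of size $n$ is *rapidly mixing* if $\tau(\varepsilon)$ is at most polynomial in $n$ and $\ln(1/\varepsilon)$.

### 2.3 Symmetries and Contraction in Sampling

Choi and Wang [9, Proposition 2.2] and Bandeira, Chen and Rödder [1, Remark 2.4] obtain reversibility of group-averaged chains in the language of operators. Our proof of the inheritance theorem is an entrywise form of the same observation, which is also familiar from lumping [5]. The reduction of mixing to invariant functions appears in [1, Proposition 2.5 and Lemma 2.6]. Choi [8] applies a Dobrushin-type inequality to the chain on orbits of an Ising model.

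Contraction of Lipschitz constants is the classical dual of contraction under a coupling; see Dobrushin [11] and Ollivier [18]. Applying it to an eigenfunction is an argument of M.-F. Chen [6], presented in [15, Theorem 13.1]. Related calculations with increments underlie the Bochner method [3, 14]. The count of neighbors inside and outside an orbit, to which our calculation leads, is Niepert's. For the trivial group the mixing condition reduces to the known bound $\lambda\le1/(\Delta-1)$ [13].

Boundary cases of path coupling are usually treated by bounding the hitting time of a supermartingale [2, 12, 16]. We use an elementary comparison of Dirichlet forms [10] instead. Reaching a critical parameter from smaller ones is also the strategy of the much deeper work [7]. Each of these ideas is proved below in the form in which it is used.

## 3 Orbital Markov Chains

Let $\mathcal M'$ be a chain on $\Omega$ with transition matrix $P'$. Its *orbital chain* $\mathcal M$ makes one step of $\mathcal M'$ and then moves to a uniformly random element of the orbit it has reached. The transition matrix of $\mathcal M$ is therefore

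$$P(x,y)=\frac1{|y^{\mathfrak G}|}\sum_{y'\in y^{\mathfrak G}}P'(x,y'). \tag{2}$$

We begin with the inheritance theorem, which is proved in Appendix A.

**Theorem 3.1** (Niepert [17, Theorem 4.2]). *Let $\pi$ be a distribution on $\Omega$ and let $\mathfrak G$ be an automorphism group for $(\Omega,\pi)$.*

*(a) Aperiodicity of $\mathcal M'$ implies aperiodicity of $\mathcal M$.*

*(b) Irreducibility of $\mathcal M'$ implies irreducibility of $\mathcal M$.*

*(c) Suppose that $\mathcal M'$ is reversible with respect to $\pi$ and that $P'(x^{\mathfrak g},y^{\mathfrak g})=P'(x,y)$ for all $x,y,\mathfrak g$. Then $\mathcal M$ is reversible with respect to $\pi$, and $\pi$ is stationary for $\mathcal M$.*

The argument for (a) in [17] uses $P'(x,x)>0$ for all $x$, which is stronger than aperiodicity. Ours does not need this.

### 3.1 Mixing Time of Orbital Markov Chains

Let $G=(V,E)$ be a graph with $n\ge1$ vertices and maximum degree $\Delta$, and let $\Omega$ be the set of its independent sets. For $\lambda>0$, let $\pi(X)$ be proportional to $\lambda^{|X|}$, and put $p=\lambda/(1+\lambda)$. A vertex is *blocked* in $X$ if it has a neighbor in $X$. It is *free* for $X$ if it is neither blocked nor a member of $X$. We write $X+v$ for $X\cup\{v\}$.

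The *update at $w$* leaves $X$ unchanged if $w$ is blocked. Otherwise it produces $X+w$ with probability $p$ and $X\setminus\{w\}$ with probability $1-p$. Let $P_w$ be its transition matrix. The *insert/delete chain* is

$$P'=\frac1n\sum_{w\in V}P_w .$$

Since $P_wf$ is the conditional expectation of $f$ under $\pi$ given $X\setminus\{w\}$, each $P_w$ is an orthogonal projection for $\langle\cdot,\cdot\rangle_\pi$. Hence $P'$ is reversible and its eigenvalues lie in $[0,1]$.

Let $\mathfrak G$ be a group of permutations of $V$ that preserve $\pi$. Such permutations preserve independent pairs, so they are automorphisms of $G$. They therefore preserve $\pi$ and $P'$ for every value of $\lambda$.

For $v$ free for $Y$, let $N(Y,v)$ be the set of neighbors of $v$ that are also free for $Y$. Define

$$\rho=\max_{Y,v}\ \Pr_{w\in N(Y,v)}\big[\,Y+v\notin(Y+w)^{\mathfrak G}\,\big].$$

Here $w$ is uniform, the maximum runs over pairs with $N(Y,v)\neq\emptyset$, and $\rho=0$ if $G$ has no edges. This probability is the one that [17, Appendix B] attaches to the pair of states $Y$ and $Y+v$. The maximum is implicit there, since path coupling requires a bound for every pair. Finally, put

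$$\kappa=\max(2\rho-1,\,0)\,\Delta,\qquad \gamma=1-p\kappa .$$

We can now state the mixing theorem, with explicit bounds added. It is proved in Appendix B.

**Theorem 3.2** (Niepert [17, Theorem 4.6]). *If $\rho\le1/2$ or $\lambda\le1/((2\rho-1)\Delta-1)$, then the orbital insert/delete chain is rapidly mixing. More precisely, either condition implies $\gamma\ge0$, and the following bounds hold.*

*(i) If $\gamma>0$, then*
$$\tau(\varepsilon)\le\Big\lceil \frac n\gamma\,\ln\frac n\varepsilon\Big\rceil .$$

*(ii) If $\gamma\ge0$, then, with $\Lambda=1+\max(\lambda,1/\lambda)$,*
$$\tau(\varepsilon)\le\Big\lceil 3(1+\lambda)\,n^2\Big(n\ln\Lambda+2\ln\frac1\varepsilon\Big)\Big\rceil .$$

The conclusion persists when $\lambda$ varies with the graph. For $\rho\le1/2$, bound (i) does not involve $\lambda$. For $\kappa>1$ we have $\kappa-1\ge1/\Delta$, because $\rho$ has denominator at most $\Delta$, and so the hypothesis gives $\lambda\le n$. Then either $\gamma\ge1/2$ and (i) is polynomial, or $\lambda\ge p\ge1/(2n)$ and (ii) is polynomial.

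If $\mathfrak G=\mathsf{Sym}(V)$, sets of equal size share an orbit and $\rho=0$. The case $\gamma=1$ of (i) thus contains [17, Corollary 4.7], with the bound rounded to an integer.

**Corollary 3.3.** *If $\rho\le1/2$, and in particular if $\mathfrak G=\mathsf{Sym}(V)$, then $\tau(\varepsilon)\le\lceil n\ln(n/\varepsilon)\rceil$ for every $\lambda>0$.*

We have made two conventions of the original proof explicit: $\rho$ is a worst-case probability, and $\mathfrak G$ acts through the vertices. The next example, which plays no part in the proofs, shows that the theorem fails if either is dropped.

**Example 3.4.** Let $\lambda=1$, and consider two settings.

1. Let $G$ be the disjoint union of $K_{m,m+1}$ and $K_{2m+1}$, with its full automorphism group. Consider the triples $(Y,v,w)$ with $w\in N(Y,v)$. Each of the $m(2m+1)$ clique edges occurs with $3\cdot2^m-1$ sets $Y$, and the transposition $(v\ w)$ maps $Y+v$ to $Y+w$. Each of the other $m(m+1)$ edges occurs with only $2m+2$ sets. If $\rho$ were an average over triples, it would tend to $0$.

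2. Let $G=K_{m,m}$, and let $\mathfrak G$ permute the $2m$ singleton states arbitrarily while fixing all other states. This group preserves $\pi$. Since $N(Y,v)$ is nonempty only for $Y=\emptyset$, it gives $\rho=0$.

Both orbital chains mix slowly. Let $U$ be a side of size $m$ of the bipartite graph, and let $S$ be the set of states that meet $U$. Then $\pi(S)\le1/2$. The chain can leave $S$ only from a state with $1\le|X\cap U|\le2$, and such states form at most a fraction $m^2/(2^m-1)$ of $S$.

Start from $\pi$ conditioned on $S$. Both halves of a step preserve $\pi$, so the law at every time is pointwise at most $\pi/\pi(S)$. The chain therefore leaves $S$ within $t$ steps with probability at most $tm^2/(2^m-1)$. It follows that $\tau(1/4)\ge(2^m-1)/(4m^2)$.

## 4 Discussion

The proof is short because an invariant function is unaffected by the jump within an orbit. A coupling has to arrange for two random jumps to land on the same state, whereas an invariant function already takes the same value at their starting points. The gain from symmetry then appears in a single expression. If $|s|,|s'|\le L$, then $|s-ps'|$ is at most $(1+p)L$ in general, and at most $(1-p)L$ when $s=s'$.

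Bound (i) is the bound that the original coupling yields. Bound (ii) is needed only at or near the boundary, and we have not tried to optimize it.

The worst-case nature of $\rho$ limits the scope of the theorem. On a $k\times k$ grid with $k\ge3$, no neighbor of a corner lies in the orbit of that corner, so $Y=\emptyset$ already gives $\rho=1$. The improvement for grids suggested in [17] would therefore need a separate argument.

## A Proof of Theorem 3.1

By (2), $P(x,y)>0$ whenever $P'(x,y)>0$. Every possible path of $\mathcal M'$ is thus a possible path of $\mathcal M$. The sets of reachable states and of return times can only grow, which proves (a) and (b).

Under the hypothesis of (c), neither $\pi(x)$ nor the right side of (2) changes when $x$ is replaced by $x^{\mathfrak g}$. Averaging over the orbit of $x$ gives

$$\pi(x)P(x,y)=\frac1{|x^{\mathfrak G}|\,|y^{\mathfrak G}|}\sum_{x'\in x^{\mathfrak G}}\ \sum_{y'\in y^{\mathfrak G}}\pi(x')P'(x',y').$$

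This is symmetric in $x$ and $y$ because $\mathcal M'$ is reversible. $\square$

## B Proof of Theorem 3.2

If $\rho\le1/2$, then $\gamma=1$. Otherwise the hypothesis gives $\lambda(\kappa-1)\le1$, which is the same as $\gamma\ge0$. It remains to prove (i) and (ii).

**Contraction.** For $v$ free for $Y$, put $\partial_vf(Y)=f(Y+v)-f(Y)$, and let $L(f)$ be the largest absolute value of these increments. We claim that, for every $\lambda>0$ and every invariant $f$,

$$L(P'f)\le(1-\gamma/n)\,L(f). \tag{3}$$

Fix $Y$ and a vertex $v$ free for $Y$. The definition of the update gives

$$\partial_v(P_wf)(Y)=\begin{cases}0&\text{if }w=v,\\[2pt] \partial_vf(Y)-p\,\partial_wf(Y)&\text{if }w\in N(Y,v),\\[2pt] \mathbf E\,\partial_vf(Y'),\quad Y'\sim P_w(Y,\cdot),&\text{otherwise.}\end{cases}$$

Indeed, in the second case $w$ is blocked in $Y+v$ and free for $Y$. In the third it is blocked in both sets or in neither, so the update treats them alike.

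Suppose that $a$ of the vertices $w\in N(Y,v)$ have $Y+w$ in the orbit of $Y+v$, and that $b$ do not. For the former, $\partial_wf(Y)=\partial_vf(Y)$. Summing over all $w$ yields

$$\begin{aligned}n\,|\partial_v(P'f)(Y)|&\le\big(a(1-p)+b(1+p)+(n-1-a-b)\big)L(f)\\&=\big(n-1+p(b-a)\big)L(f).\end{aligned}$$

Since $b\le\rho(a+b)$, we have $b-a\le(2\rho-1)(a+b)\le\kappa$. This proves (3).

**Bound (i).** If $f$ is invariant, then $P'f$ is invariant because $\mathfrak G$ preserves $P'$, and $Pf=P'f$ by (2). Given $A\subseteq\Omega$, put

$$f_0(X)=\frac{|A\cap X^{\mathfrak G}|}{|X^{\mathfrak G}|},\qquad f_t=(P')^tf_0 .$$

Each $f_t$ is invariant and has $\pi$-mean $\pi(A)$. We have $P(X,A)=f_1(X)$ by (2), and hence $P^t(X,A)=f_t(X)$ for all $t\ge1$. Any two independent sets are joined, through their intersection, by at most $n$ deletions and insertions. As $L(f_0)\le1$, inequality (3) gives

$$|P^t(X,A)-\pi(A)|\le n\,L(f_t)\le n\,e^{-\gamma t/n}.$$

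This proves (i).

**Bound (ii).** Let $1-\delta(\lambda)$ be the largest eigenvalue of $P'$ on the invariant functions of mean zero. This space is nonzero, since $X\mapsto|X|$ is invariant and not constant. Applying (3) to an eigenfunction gives $\delta(\lambda)\ge\gamma(\lambda)/n$. By (1), the Rayleigh formula for $\delta$ reads

$$\delta(\lambda)=\min_f\ \frac{p\sum_{Y,v}\lambda^{|Y|}\,(\partial_vf(Y))^2}{n\,\min_{c\in\mathbb R}\sum_X\lambda^{|X|}(f(X)-c)^2},$$

where $f$ ranges over nonconstant invariant functions and $v$ over the vertices free for $Y$.

Replace $\lambda$ by $\mu=n\lambda/(n+1)$. The numerator does not increase, and the denominator shrinks by a factor of at most $(1+1/n)^n<e$. Thus $\delta(\mu)\le e\,\delta(\lambda)$.

With $r=n(1+\lambda)$, the same replacement multiplies $p$ by $r/(r+1)$. Since $p\kappa\le1$, we get $\gamma(\mu)\ge1/(r+1)$, and so

$$\delta(\lambda)\ge\frac{\delta(\mu)}e\ge\frac1{en(r+1)}\ge\frac1{6(1+\lambda)n^2}.$$

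The eigenvalues of $P'$ are nonnegative and $\operatorname{Var}_\pi f_0\le1$. Therefore

$$\pi(X)\,\big(P^t(X,A)-\pi(A)\big)^2\le\operatorname{Var}_\pi f_t\le e^{-2\delta(\lambda)t}.$$

Finally, $1/\pi(X)\le(1+\lambda)^n\lambda^{-|X|}\le\Lambda^n$. Hence $|P^t(X,A)-\pi(A)|\le\Lambda^{n/2}e^{-\delta(\lambda)t}$, which gives (ii). $\square$
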